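\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Auctioning Multiple Goods without Priors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer sells several goods to risk-neutral bidders with additive private values, knowing only an upper bound on each value. \citet{zhang} shows that separate second-price auctions with random reserves minimize her worst-case expected regret over all common priors and all Bayes Nash equilibria. The competing mechanisms need only have equilibria and let each bidder secure a nonnegative payoff. I give a short, self-contained proof of this theorem for arbitrary upper bounds. Each half of the proof rests on one kind of deviation: truthful bidding for the upper bound on regret, and a constant shift of the bidder's quantile for the lower bound. The proof does not use the revelation principle, the envelope theorem, virtual values or the optimality of posted prices.
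\end{abstract}

\section{Introduction}

Optimal auction theory usually starts from a known distribution of values. \citet{zhang} studies a designer who knows only that bidder $i$ values good $j$ at no more than $\bar v_i^j$. Her regret is the part of the full surplus that she fails to collect. Zhang's main theorem says that, with additive private values and voluntary participation, the smallest expected regret she can guarantee is
\[
R^*=\frac1e\sum_j\max_i\bar v_i^j ,
\]
and that a separate second-price auction with random reserves for each good attains it. The guarantee covers all equilibria, including untruthful ones, and the competing mechanisms need not have dominant strategies.

In this paper, I prove the same theorem by two short arguments. The mechanism and the worst-case distribution are Zhang's. My contribution is the proof.

For the upper bound on regret, I work with the realized reserves instead of the averaged payment formulas. Fix a good, let $c=\max_i\bar v_i/e$, and let $B$ be the larger of $c$ and the highest bid. In equilibrium no value exceeds $B$, since otherwise a reserve could fall in the gap and a bidder would miss a profitable purchase. Expected revenue is at least $B-c$, since a reserve $r$ has density $1/r$. So regret is at most $c$.

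The idea of the lower bound is visible in a finite example. A buyer's value is equally likely to be $1,\frac12,\dots,\frac1n$. The type with value $1/k$ receives the good with probability $x_k$ and pays $t_k$. Let $x_{n+1}=t_{n+1}=0$ stand for walking away. Multiplied by $k$, the constraint that this type does not prefer the next outcome reads
\[
x_k-x_{k+1}\ \ge\ k\,(t_k-t_{k+1}).
\]
Adding these constraints gives $x_1\ge t_1+\dots+t_n$, so expected revenue is at most $1/n$. Under Zhang's distribution the reciprocal of the value is again uniform, apart from one atom, and the same cancellation works.

After the related work below, Section~\ref{s:model} sets up the model and Section~\ref{s:method} reduces the theorem to two bounds. Section~\ref{s:main} states and proves it. Section~\ref{s:disc} discusses the solution concept.

\subsection{Related Work}

The closest work is \citet{zhang}, which contains the only earlier proof of the full theorem that I know. Its upper bound treats five cases under truthful bidding, including ties, and then three cases for general equilibria. Here one argument covers all equilibria and all ties, without computing payments. The observation that random reserves discipline untruthful bids is already in Zhang's proof, and the dominance of truthful bidding is due to \citet{vickrey}. Zhang's lower bound passes to a direct mechanism, shows that interim utility is absolutely continuous, computes it by the envelope theorem, and integrates by parts to obtain virtual values. Here these steps are replaced by integrating one inequality.

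\citet{bs} solve the case of one bidder and one good. The density $1/r$, the equal-revenue distribution, and the two elementary integrals attached to them below come from that problem. \citet{krk} treat one buyer and many goods, and \citet{kkr} treat many bidders under dominant-strategy incentive constraints. Both use duality methods from robust optimization. Recent short treatments of related single-good problems, such as \citet[Proposition 2.3]{hartline} and \citet[Proposition 1]{bachrach}, bound revenue by invoking the optimality of posted prices or the virtual-surplus formula of \citet{myerson}. Zhang's lower bound could be shortened in the same way, but this would move the envelope argument into a citation. The proof below does not rely on any cited result.

Bounding revenue by a weighted sum of incentive constraints is a standard idea; see \citet{carroll} and \citet{cdw}. \citet{du} places equal weights on the constraints between adjacent messages in a common-value problem. Indexing types by quantiles goes back at least to \citet{br} and is also used by Zhang. My lower bound is an instance of these ideas, and its change of variable is a finite-difference counterpart of integration by parts. The saving comes from weighting each constraint by the reciprocal of the value. The allocations then cancel and leave revenue itself, so interim utility never has to be computed or differentiated.

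\section{Model}\label{s:model}

The model is that of \citet{zhang}. There are bidders $i=1,\dots,I$ and goods $j=1,\dots,J$. Bidder $i$ privately knows his value vector $v_i\in V_i=\prod_j[0,\bar v_i^j]$. The bidders have a common prior $\pi$ on $V=\prod_iV_i$, with arbitrary correlation. The designer knows only $V$.

A \emph{mechanism} $\M$ specifies a measurable message set for each bidder. It maps each message profile $m$ measurably to allocations $q_i(m)\in[0,1]^J$, with $\sum_iq_i^j(m)\le1$, and payments $t_i(m)\in\mathbb R$. Bidder $i$'s payoff is $v_i\cdot q_i(m)-t_i(m)$. Every mechanism must satisfy \emph{participation security}: each bidder has a message that gives him a nonnegative payoff whatever his values and the other messages.

A \emph{Bayes Nash equilibrium} is a profile $\sigma$ of measurable mixed strategies under which each type's conditional expected payoff is finite and cannot be raised by deviating. Let $\Sigma(\M,\pi)$ be the set of equilibria. The \emph{expected regret} and the \emph{regret cap} are
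\begin{align*}
ER(\M,\pi,\sigma)&=\E\Big[\sum_j\max_iv_i^j-\sum_it_i(m)\Big],
\qquad v\sim\pi,\quad m\sim\sigma(v),\\
GER(\M)&=\sup_{\pi}\ \sup_{\sigma\in\Sigma(\M,\pi)}ER(\M,\pi,\sigma).
\end{align*}
The inner supremum is taken to be $+\infty$ when there is no equilibrium.\footnote{This corresponds to Section 3 of \citet{zhang}, where the designer's payoff is $-\infty$ in that event. It prevents a mechanism without equilibria from being optimal vacuously. Propositions~\ref{p:upper} and~\ref{p:lower} do not depend on the convention.} A \emph{minimax regret mechanism} is one that minimizes $GER$.

\section{Methodology}\label{s:method}

As in \citet{zhang}, the goal is a mechanism $\M^*$ and a distribution $\pi^*$ with two properties.
\begin{enumerate}
\item[(i)] Under every prior, $\M^*$ has an equilibrium, and each of its equilibria has expected regret at most $R^*$.
\item[(ii)] Under $\pi^*$, each equilibrium of each mechanism has expected regret at least $R^*$.
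\end{enumerate}
These give $GER(\M^*)\le R^*\le GER(\M)$ for every $\M$, including $\M^*$. Hence $\M^*$ is a minimax regret mechanism with regret cap $R^*$. The distribution $\pi^*$ is then called a \emph{worst-case distribution}.

\section{Main Result}\label{s:main}

I first describe $\M^*$ and $\pi^*$ in a form suited to the proof. Remarks~\ref{r:mech} and~\ref{r:dist} check that they are Zhang's objects and are not otherwise used.

\subsection{Separate Second-price Auction with Random Reserves}\label{s:mech}

In $\M^*$, each bidder $i$ submits a bid vector $b_i\in V_i$. Independently, the designer draws $\rho$ with density $1/\rho$ on $[1/e,1]$ and sets the reserves $r_i^j=\rho\,\bar v_i^j$. Thus, when $\bar v_i^j>0$,
\begin{equation}\label{e:density}
r_i^j\ \text{ has density }\ 1/r\ \text{ on }\ [\bar v_i^j/e,\ \bar v_i^j].
\end{equation}
The \emph{leader} for good $j$ is its highest bidder. Ties go to a bidder with the smallest upper bound, chosen by any fixed rule. Bidder $i$ buys good $j$ if he is the leader and $b_i^j\ge r_i^j$. His price $p_i^j$ is the maximum of $r_i^j$ and the rival bids for that good. The allocation and payment rules of $\M^*$ are the averages over $\rho$.

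A bidder who bids zero pays nothing, so participation is secure. Moreover, $p_i^j$ does not depend on $b_i$, a bid above $p_i^j$ buys, and a bid below it does not. Any bid therefore earns $0$ or $v_i^j-p_i^j$ on good $j$, and the truthful bid earns the larger of the two. So \emph{truthful bidding is optimal on each good, for every realization of reserves and rival bids}. In particular, it is an equilibrium under every prior.

\begin{remark}\label{r:mech}
Consider a leader with upper bound $\bar v>0$ and bid $b$. If $b<\bar v/e$, he never buys. Otherwise, let $y$ be the maximum of $\bar v/e$ and the rival bids. He buys with probability $1+\ln(b/\bar v)$ and pays $\int_{\bar v/e}^b\max\{r,y\}\,dr/r=b+y\ln(y/\bar v)$ on average. These are the formulas in Section 4.1 of \citet{zhang}. The tie-breaking rule there first discards bidders with $b<\bar v/e$. This changes nothing, because a tied bidder with the smallest upper bound is discarded only if all tied bidders are.
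\end{remark}

\subsection{Joint Distribution}

For each good, select one bidder with the largest upper bound. Let $a_i^j=\bar v_i^j$ if $i$ is selected for $j$, and $a_i^j=0$ otherwise. Write $A_i=\sum_ja_i^j$, so that $\sum_iA_i/e=R^*$. Draw $s_1,\dots,s_I$ independently and uniformly from $[0,e]$. The distribution $\pi^*$ is the law of the value vectors
\begin{equation}\label{e:prior}
v_i=\frac{a_i}{g(s_i)},\qquad\text{where } g(s)=\max\{1,s\}.
\end{equation}

\begin{remark}\label{r:dist}
The variables $z_i=1-s_i/e$ are independent and uniform on $[0,1]$. A selected bidder's value is $\bar v_i^j/(e(1-z_i))$ if $z_i<1-1/e$, and $\bar v_i^j$ otherwise. This is the distribution in Section 4.2 of \citet{zhang}.
\end{remark}

\subsection{Formal Statement: Theorem \ref{t:main}}

\begin{theorem}[\citealp{zhang}]\label{t:main}
In the model of Section~\ref{s:model}, for any numbers of bidders and goods and any finite upper bounds $\bar v_i^j\ge0$,
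\[
\min_{\M}GER(\M)=GER(\M^*)=R^*=\frac1e\sum_j\max_i\bar v_i^j,
\]
and $\pi^*$ is a worst-case distribution.
\end{theorem}

\subsection{Proof of Theorem \ref{t:main}}

\subsubsection{Upper Bound on Regret for $\M^*$}

\begin{proposition}\label{p:upper}
For every prior $\pi$ and every $\sigma\in\Sigma(\M^*,\pi)$, the expected regret is at most $R^*$.
\end{proposition}

\begin{proof}
Draw $v\sim\pi$ and $b\sim\sigma(v)$, and draw the reserves independently. By Section~\ref{s:mech}, a bidder's realized gain from switching to truthful bidding is nonnegative on each good. In equilibrium the sum of these gains has nonpositive expectation. Hence each gain is zero almost surely.

Fix a good and drop its index. Put
\[
c=\max_i\bar v_i/e,\qquad B=\max\{c,b_1,\dots,b_I\}.
\]

\emph{Almost surely, no value exceeds $B$.} On the event $B<r_i<v_i$, bidder $i$ does not buy, although a truthful bid would earn $v_i-r_i>0$. So this event has probability zero. But given any $(v,b)$ with $v_i>B$, it has positive probability by \eqref{e:density}, because $\bar v_i/e\le B<v_i\le\bar v_i$. Hence $v_i\le B$ almost surely.

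\emph{Given $(v,b)$, expected revenue is at least $B-c$.} Payments are nonnegative, so suppose $B>c$. Then $B$ is the bid of the leader $\ell$, and $\bar v_\ell/e\le c<B\le\bar v_\ell$. He pays at least $r_\ell$ whenever $r_\ell\le B$. By \eqref{e:density}, his expected payment is at least
\[
\int_c^B r\,\frac{dr}{r}=B-c.
\]

The expected regret from this good is therefore at most $c$. Summing over goods gives $R^*$.
\end{proof}

\subsubsection{Lower Bound on Regret for $\pi^*$}

\begin{proposition}\label{p:lower}
For every participation-securing mechanism $\M$ and every $\sigma\in\Sigma(\M,\pi^*)$, the expected regret is at least $R^*$.
\end{proposition}

\begin{proof}
Fix a bidder $i$. For $s\in[0,e]$, let $X(s)\in[0,A_i]$ and $T(s)$ be the equilibrium expectations of $a_i\cdot q_i$ and $t_i$ given $s_i=s$. Both are constant on $[0,1]$, where his value vector is constant. Set $X(s)=T(s)=0$ for $s>e$.

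The draws are independent, so if he draws $s$ and plays as if he had drawn $s'\in[0,e]$, he earns $X(s')/g(s)-T(s')$. This cannot exceed his equilibrium payoff. In particular $T(s)-T(s')\le A_i$, so $T$ is bounded. Now fix $0<h<1$. Taking $s'=s+h$ and multiplying by $g(s)$ gives
\begin{equation}\label{e:shift}
X(s)-X(s+h)\ \ge\ g(s)\,\big[T(s)-T(s+h)\big],\qquad 0\le s\le e.
\end{equation}
When $s+h>e$, this says that his equilibrium payoff is nonnegative, and it follows instead from participation security.

Integrate \eqref{e:shift} over $[0,e]$, translating the variable in the two shifted terms:
\[
hX(1)\ \ge\ hT(1)+\int_h^e\big[g(s)-g(s-h)\big]\,T(s)\,ds .
\]
The bracket equals $0$ for $s\le1$ and $\min\{h,s-1\}$ for $s>1$. Divide by $h$ and let $h\to0$. Since $T$ is bounded,
\[
A_i\ \ge\ X(1)\ \ge\ T(1)+\int_1^eT(s)\,ds\ =\ \int_0^eT(s)\,ds .
\]
Thus bidder $i$ pays at most $A_i/e$ in expectation, and expected revenue is at most $R^*$.

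At most one bidder has a positive value for each good, so the expected full surplus is
\[
\sum_iA_i\,\E\Big[\frac1{g(s_i)}\Big]
=\sum_i\frac{A_i}{e}\Big(1+\int_1^e\frac{ds}{s}\Big)=2R^* .
\]
The expected regret is therefore at least $2R^*-R^*=R^*$.
\end{proof}

The truthful equilibrium and Proposition~\ref{p:upper} give property (i) of Section~\ref{s:method}, and Proposition~\ref{p:lower} is property (ii). This proves Theorem~\ref{t:main}.\qed

\section{Discussion}\label{s:disc}

The proof of Proposition~\ref{p:upper} uses equilibrium only to ensure that no bidder raises his ex ante payoff by switching to truthful bidding. The bound therefore holds for every joint distribution of values and bids that has this property and is independent of the reserves.

This includes all equilibria in which bidders observe additional signals, possibly correlated with one another and with the values. Nature can also choose $\pi^*$ and provide no signals, so Proposition~\ref{p:lower} still gives the matching lower bound. Hence $\M^*$ remains a minimax regret mechanism when the worst case ranges over such information structures as well. This is Theorem $1'$ in the appendix of \citet{zhang}.

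\begin{thebibliography}{99}

\bibitem[Bachrach et~al.(2026)]{bachrach}
Bachrach, N., Chen, Y.-C., Talgam-Cohen, I., Yang, X., and Zhang, W. (2026).
Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

\bibitem[Bergemann and Schlag(2008)]{bs}
Bergemann, D. and Schlag, K. (2008).
Pricing without priors. \emph{Journal of the European Economic Association}, 6(2--3):560--569.

\bibitem[Bulow and Roberts(1989)]{br}
Bulow, J. and Roberts, J. (1989).
The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5):1060--1090.

\bibitem[Cai et~al.(2021)]{cdw}
Cai, Y., Devanur, N.~R., and Weinberg, S.~M. (2021).
A duality-based unified approach to Bayesian mechanism design. \emph{SIAM Journal on Computing}, 50(3):STOC16-160--STOC16-200.

\bibitem[Carroll(2017)]{carroll}
Carroll, G. (2017).
Robustness and separation in multidimensional screening. \emph{Econometrica}, 85(2):453--488.

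\bibitem[Du(2018)]{du}
Du, S. (2018).
Robust mechanisms under common valuation. \emph{Econometrica}, 86(5):1569--1588. Working paper version: arXiv:1603.06165.

\bibitem[Hartline(2026)]{hartline}
Hartline, J. (2026).
Robustness in mechanism design. arXiv:2610.01805.

\bibitem[Ko\c{c}yi\u{g}it et~al.(2022)]{krk}
Ko\c{c}yi\u{g}it, \c{C}., Rujeerapaiboon, N., and Kuhn, D. (2022).
Robust multidimensional pricing: Separation without regret. \emph{Mathematical Programming}, 196:841--874.

\bibitem[Ko\c{c}yi\u{g}it et~al.(2024)]{kkr}
Ko\c{c}yi\u{g}it, \c{C}., Kuhn, D., and Rujeerapaiboon, N. (2024).
Regret minimization and separation in multi-bidder, multi-item auctions. \emph{INFORMS Journal on Computing}. doi:10.1287/ijoc.2022.0275.

\bibitem[Myerson(1981)]{myerson}
Myerson, R.~B. (1981).
Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73.

\bibitem[Vickrey(1961)]{vickrey}
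Vickrey, W. (1961).
Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37.

\bibitem[Zhang(2022)]{zhang}
Zhang, W. (2022).
Auctioning multiple goods without priors. arXiv:2204.13726.

\end{thebibliography}
\end{document}
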